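# A Sharp Width Threshold for Constraint Unlearnability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a neural network must be for its interpolating parameters to violate a pointwise constraint almost surely. Qi and Tan proved that the constraint-satisfying parameters form a null subset of the interpolating set, provided that the activation and the constraint are real-analytic, the labels are a regular value, and the interpolating set is connected. We remove all three hypotheses. Consider a network of any depth with $m$ samples, $N\ge m$ neurons in its last hidden layer, and a locally Lipschitz activation that is not a polynomial on any interval. For almost all nonconstant labels obeying the constraint, the satisfying parameters have codimension at least $N+1-m$ in the interpolating set. This bound is attained, and the conclusion fails at $N=m-1$. With $k$ outputs, hidden widths above $k(m-1)$ suffice for all labels. We also determine exactly when the conclusion holds for ReLU networks. Finally, gradient flow trajectories with integrable residual almost surely miss the satisfying parameters, whereas slightly slower trajectories can reach them with positive probability at arbitrarily large width.

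**Keywords:** neural networks; constraint satisfaction; overparameterization; Hausdorff measure; rectifiability; ReLU

**MSC:** 68T07; 28A75

## 1. Introduction

The outputs of a neural network are often required to obey an exact relation, such as a normalization or a conservation law. If the relation holds for every training label but is not built into the architecture, does fitting the data enforce it at other inputs?

Take the requirement that the outputs sum to one. Qi and Tan [1] showed that the parameters satisfying such a constraint have measure zero in the set $M$ of interpolating parameters, and called this *constraint unlearnability*. They assume analyticity, the capacity to interpolate one extra point, and connectivity of $M$. They also take the label vector to be a regular value of the evaluation map. This last condition is restrictive: normalized labels form a null set, so Sard's theorem says nothing about them, and for wide networks they are not regular values (Remark 1). ReLU networks and disconnected $M$ are left open in [1].

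We prove that the deciding quantity is the width $N$ of the last hidden layer, compared with the number $m$ of samples. For nowhere polynomial activations and almost all admissible nonconstant labels, unlearnability holds as soon as $N\ge m$. No analyticity, regularity or connectivity is required. For normalization it fails at $N=m-1$, however many parameters the earlier layers have.

The proof counts dimensions. If the constraint holds, a neuron that is linearly independent of the others loses one degree of freedom in its outgoing weights. A dependent neuron loses one in its incoming weights, and we prove this for nonsmooth activations by differentiating in the sense of distributions. Together with the output bias, the loss is $N+1$. The labels account for only $m$ of these conditions.

Our contributions are: (1) an unlearnability theorem with the optimal width and codimension (Theorem 3, Proposition 2); (2) a basin theorem for singular $M$, with an example showing that its rate condition is needed (Theorem 4, Proposition 3); (3) the answer for ReLU, and the necessity of our condition on the activation (Theorem 5). Section 2 reviews earlier work, Section 3 collects the tools, Section 4 contains the results, and Section 5 discusses their scope.

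## 2. Related Work

The closest result is the Main Theorem of [1], which rests on Cooper's description of $M$ for generic labels [2]. Its connectivity hypothesis follows in some cases from Nguyen's theorem [3], which requires a first hidden layer of width $m+1$ and conditions on the activation and the later layers. That route still needs analyticity and regularity, and gives no sharp codimension. The exchange of redundant neurons in our Lemma 4 is the standard device of this literature [3,4].

Linear independence of neurons has been studied for analytic and sigmoidal activations [5–7], and identifiability has been studied for ReLU [8]. We do not classify linear relations among neurons. We bound the dimension of the set where one occurs, for every locally Lipschitz activation. Differentiating a smoothed neuron in its weight to detect polynomials is an idea of Leshno et al. [9]. Covering a zero set by means of its first nonvanishing derivative is classical; see [10].

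Lowe and Webb [11] observed that a least-squares output layer can inherit a linear relation satisfied by the targets. Our examples of learnable constraints use this sum rule.

Zhang, Zhang and Luo [12] showed that parameters representing a two-layer teacher can be separated from the other global minima and can attract gradient flow at a sublinear rate. Xu and Du [13] proved polynomial convergence rates caused by redundant neurons. Proposition 3 uses a related degeneracy with four samples and arbitrary width. The basin theorem of [1] relies on the stable manifold theorem at nondegenerate minima, which Theorem 4 does not need.

## 3. Preliminaries

### 3.1. Rectifiable Sets and the Coarea Inequality

We write $\mathcal H^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension.

**Definition 1.** A set is *$s$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^s$.

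Such a set has dimension at most $s$. The property is preserved by countable unions and locally Lipschitz maps, and the indices add under products.

**Theorem 1** (Eilenberg's inequality, null case [14, 2.10.25]). *Let $F$ be a locally Lipschitz map between Euclidean spaces and let $0\le t\le s$. If $\mathcal H^s(S)=0$, then $\mathcal H^{s-t}(S\cap F^{-1}(y))=0$ for $\mathcal H^t$-almost every $y$.*

**Lemma 1.** *Let $\Psi(\zeta,t)$ be locally Lipschitz on an open subset of $\mathbb R^a\times\mathbb R$, with $\partial_t\Psi$ continuous. Then $\{\Psi=0,\ \partial_t\Psi\neq0\}$ is covered by countably many Lipschitz graphs $t=\tau(\zeta)$.*

**Proof.** Around each point of the set there is a box on which $\Psi$ is $K$-Lipschitz and $|\partial_t\Psi|\ge c>0$. Two zeros in this box satisfy $c|t-t'|\le K|\zeta-\zeta'|$. Countably many boxes suffice. □

At each zero of a nonzero analytic function on $\mathbb R^k$, some partial derivative (possibly of order zero) vanishes and has nonzero gradient. By Lemma 1, the zero set is therefore $(k-1)$-rectifiable.

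### 3.2. The Interpolating Set

Let $\Omega\subseteq\mathbb R^n$ be open and connected. Throughout, $\sigma:\mathbb R\to\mathbb R$ is locally Lipschitz and is not a polynomial. The network is

$$
f_\theta(x)=\sum_{j=0}^N a_j\varphi_j(x),\qquad \varphi_0=1,\qquad \varphi_j=\sigma\circ u_j,\qquad u_j(x)=w_j\cdot h_v(x)+b_j. \tag{1}
$$

Here $a_j\in\mathbb R^k$, $w_j\in\mathbb R^d$ and $b_j\in\mathbb R$. The earlier layers are represented by any locally Lipschitz map $(v,x)\mapsto h_v(x)$ from $\mathbb R^q\times\Omega$ to $\mathbb R^d$. The parameter $\theta=(v,w,b,a)$ ranges over $\mathbb R^p$, where $p=q+N(d+1)+k(N+1)$.

The network is *shallow* if $q=0$ and $h_v(x)=x$. It is *feedforward* if $h_v$ consists of zero or more fully connected layers with biases and activation $\sigma$.

Fix $m\ge2$ distinct inputs $x_i\in\Omega$ and labels $y=(y_1,\dots,y_m)\in\mathbb R^{mk}$. Put

$$
F(\theta)=(f_\theta(x_i))_{i=1}^m,\qquad M=F^{-1}(y),\qquad D=p-mk.
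$$

As in [1], the measure on $M$ is $\mathcal H^D$.

**Assumption 1** (Separation). *For some $v$, the points $h_v(x_1),\dots,h_v(x_m)$ are distinct.*

This is a standing assumption, and it holds for every feedforward network. Indeed, distinct vectors have distinct projections $t_i$ on some direction. There is a point $b$ with $\sigma'(b)\ne0$, and the numbers $\sigma(st_i+b)$ are distinct for small $s\neq 0$. So each layer can keep the inputs apart.

**Theorem 2** (Leshno et al. [9]). *If $\sigma$ is continuous and not a polynomial, the functions $z\mapsto\sigma(w\cdot z+b)$ span a dense subspace of $C(K)$ for every compact $K\subset\mathbb R^d$.*

Thus, if $h_v$ separates the inputs, the vectors $(\sigma(w\cdot h_v(x_i)+b))_i$ span $\mathbb R^m$ as $(w,b)$ varies. If $h_v$ is nonconstant, it takes infinitely many values, so the functions $\sigma(w\cdot h_v+b)$ span an infinite-dimensional space.

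Call the hidden parameters $(v,w,b)$ *full* if the vectors $(\varphi_j(x_i))_i$, $0\le j\le N$, span $\mathbb R^m$. Full parameters form an open set, which is nonempty when $N\ge m-1$. On a small ball $O$ of full parameters, a fixed set of $m$ features, including $\varphi_0$, gives a basis. The interpolation equations determine the outgoing weights of these features from all the other parameters. Hence

$$
\text{the part of $M$ above $O$ is a continuous graph over } O\times\mathbb R^{k(N+1-m)}\subseteq\mathbb R^D. \tag{2}
$$

This graph has positive $\mathcal H^D$-measure, and infinite measure if $N\ge m$.

## 4. Constraint Unlearnability

A *constraint* is a family of $(k-1)$-rectifiable sets $Z_x\subset\mathbb R^k$, indexed by $x\in\Omega$. This includes the case $Z_x=g^{-1}(0)$ of [1], where $g\not\equiv0$ is analytic. It also includes nonsmooth and input-dependent constraints. We assume $y_i\in Z_{x_i}$ and set

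$$
M_{\rm good}=\{\theta\in M: f_\theta(x)\in Z_x\text{ for all }x\in\Omega\}.
$$

"Almost every $y$" refers to $\mathcal H^{m(k-1)}$ on $Z_{x_1}\times\dots\times Z_{x_m}$. For smooth hypersurfaces this is the product of the surface measures, and for $k=1$ it is counting measure. Let $\rho$ be the dimension of the affine span of $y_1,\dots,y_m$, so that $\rho\ge1$ unless all labels are equal.

**Remark 1** (Regularity is restrictive). Suppose that the network is smooth and that $Z_x=Z$ does not depend on $x$.

If $k=1$, then $Z$ is countable, so a satisfying network is constant and all labels are equal. The parameter with $a_0=y_1$ and $a_j=0$, $w_j=0$ for $j\ge1$ then lies in $M$, and $DF$ has rank one there. So in the scalar setting of [1] with $m\ge 2$, regularity already forces $M_{\rm good}=\varnothing$.

Now let $Z=\{z:\ell\cdot z=\beta\}$, and suppose that $m-2$ neurons of the last layer can fit the labels. Project the outputs onto $Z$, and set $a_j=0$, $w_j=0$ for the unused neurons. At this point of $M$ we have $\ell\cdot a_j=0$ for all $j\geq 1$. The derivative of $(\ell\cdot f_\theta(x_i))_i$ then has image spanned by the feature vectors, so its rank is at most $m-1$. Hence $y$ is not a regular value.

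**Assumption 2** (Nonlinearity). *Either $\sigma$ is not a polynomial on any nondegenerate interval, or the network is shallow and the convex hull of $\Omega$ contains a line.*

The first alternative covers every nonpolynomial analytic activation. The second covers every shallow network on $\mathbb R^n$, including ReLU networks.

**Definition 2** (Effective Width). Neuron $j\ge1$ is *idle* if $u_j$ is nonconstant and $\sigma$ is a polynomial on the interval $u_j(\Omega)$. If Assumption 2 holds, all $N$ neurons are called *effective*. Otherwise, the effective neurons are those that are not idle.

### 4.1. One Lost Dimension per Neuron

For a bounded open interval $I$ and $s\ne0$, let $T(s,b)$ be the distribution on $I$ defined by

$$
T_\psi(s,b)=\int_I\sigma(st+b)\,\psi(t)\,dt,\qquad \psi\in C_c^\infty(I).
$$

The substitution $u=st+b$ shows that $T_\psi$ is smooth on $\{s\neq0\}$.

**Lemma 2.** *If $\sigma$ is not a polynomial on $sI+b$, then the distributions $\partial_s^\alpha\partial_b^\beta T(s,b)$, for $\alpha,\beta\ge0$, span an infinite-dimensional space.*

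**Proof.** Write $T^{(i)}$ for the $i$th distributional derivative in $t$. Then
$$
\partial_s^\alpha\partial_b^\beta T=s^{-\alpha-\beta}\,t^\alpha\,T^{(\alpha+\beta)}.
$$
This is the chain rule for smooth $\sigma$, and it follows in general by mollification.

Suppose that the span has finite dimension $r$. Then $T,\dots,T^{(r)}$ are dependent. So $T$ solves a linear differential equation with constant coefficients and is analytic on $I$. The $r+1$ functions $t^\alpha T^{(r)}$, $0\le\alpha\le r$, are also dependent, so a nonzero polynomial times $T^{(r)}$ vanishes. Hence $T^{(r)}=0$, and $T$ is a polynomial, a contradiction. □

**Lemma 3** (Dependent Neurons). *Fix $J\subseteq\{0,\dots,N\}$ with $0\in J$, and fix $j\notin J$. Let $\xi$ collect $v$ and the pairs $(w_l,b_l)$ for $l\in J\setminus\{0\}$. Let $E$ be the set of $(\xi,w_j,b_j)$ for which $h_v$ is nonconstant, neuron $j$ is effective, and $\varphi_j\in\operatorname{span}\{\varphi_l:l\in J\}$ on $\Omega$.*

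*Then $E$ is a countable union of sets, on each of which $(w_j,b_j)=\Gamma(\xi,\eta)$ for a fixed locally Lipschitz map $\Gamma$ and some $\eta\in\mathbb R^d$.*

**Proof.** Fix a point of $E$. We find a function, from a fixed countable family, to which Lemma 1 applies at this point.

*Case 1: $u_j$ is constant.* Choose rational $x,x'\in\Omega$ with $h_v(x)\ne h_v(x')$. The function $\Psi=w_j\cdot(h_v(x)-h_v(x'))$ vanishes at our point and has nonzero derivative in some coordinate of $w_j$.

*Case 2: neuron $j$ is idle.* Since it is effective, the second alternative of Assumption 2 holds. Let $e$ be the direction of a fixed line in $\operatorname{conv}\Omega$. The interval $u_j(\Omega)=u_j(\operatorname{conv}\Omega)$ is not all of $\mathbb R$, because $\sigma$ is not a polynomial. So we may take $\Psi=w_j\cdot e$.

*Case 3: $u_j$ is nonconstant and $\sigma$ is not a polynomial on $u_j(\Omega)$.* Let $s$ be a nonzero coordinate of $w_j$. Write $w_j=s\omega$ and $b=b_j$, so that $\omega$ has $d-1$ free coordinates, and put $U=\omega\cdot h_v$.

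By exhaustion, there is an open interval $I$ with rational endpoints, whose closure lies in the interior of $U(\Omega)$, such that $\sigma$ is not a polynomial on $sI+b$. Choose a polygonal path $\gamma:[0,1]\to\Omega$ with rational vertices such that $U(\gamma(0))<\inf I$ and $U(\gamma(1))>\sup I$. For $\psi\in C_c^\infty(I)$ define

$$
\Lambda_\psi(\varphi)=\int_0^1\varphi(\gamma(\tau))\,\psi(U(\gamma(\tau)))\,(U\circ\gamma)'(\tau)\,d\tau .
$$

Then $\Lambda(\varphi)$ is a distribution on $I$, linear in $\varphi$. The change of variables $t=U(\gamma(\tau))$, which needs no monotonicity, gives at our point

$$
\Lambda_\psi(\varphi_j)=T_\psi(s,b). \tag{3}
$$

For $l\in J$, the number $\Lambda_\psi(\varphi_l)$ depends only on $(\xi,\omega)$. We claim that this dependence is locally Lipschitz. The number equals $\int A\,dB$, where $A=\varphi_l\circ\gamma$, $B=Q\circ U\circ\gamma$ and $Q'=\psi$. For two parameter values, integration by parts gives

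$$
\int A\,dB-\int\tilde A\,d\tilde B=\int(A-\tilde A)\,dB+\big[\tilde A(B-\tilde B)\big]_0^1-\int(B-\tilde B)\,d\tilde A .
$$

Locally in $(\xi,\omega)$, the functions $A$ and $B$ have uniformly bounded variation and are Lipschitz in the parameters for the supremum norm. This proves the claim.

At our point, let $\Lambda(\varphi_{l_1}),\dots,\Lambda(\varphi_{l_r})$ be a basis of $V=\operatorname{span}\{\Lambda(\varphi_l):l\in J\}$. By (3), $T(s,b)\in V$. By Lemma 2, some derivative $\partial^\kappa T(s,b)$ in $(s,b)$ lies outside $V$. Independent distributions remain independent on a fixed countable dense subset of $C_c^\infty(I)$. We can therefore choose $\psi_0,\dots,\psi_r$ in that subset so that

$$
\Delta(\xi,\omega,s,b)=\det\big[\Lambda_{\psi_i}(\varphi_{l_1}),\ \dots,\ \Lambda_{\psi_i}(\varphi_{l_r}),\ T_{\psi_i}(s,b)\big]_{i=0}^r
$$

satisfies $\Delta=0$ and $\partial^\kappa\Delta\ne0$ at our point.

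Expansion along the last column gives $\Delta=\sum_iC_i(\xi,\omega)T_{\psi_i}(s,b)$, with each $C_i$ locally Lipschitz. So all derivatives of $\Delta$ in $(s,b)$ are jointly locally Lipschitz. Take $\kappa$ of least order with $\partial^\kappa\Delta\neq0$ at our point, and write $\partial^\kappa$ as $\partial_s\partial^{\kappa'}$ or $\partial_b\partial^{\kappa'}$. Lemma 1, applied to $\Psi=\partial^{\kappa'}\Delta$, expresses one of $s,b$ as a Lipschitz function of $\xi$, $\omega$ and the other. Let $\eta$ consist of the free coordinates of $\omega$ and this other variable.

The coordinate $s$, the interval, the path, the indices, the test functions and $\kappa$ all range over countable sets. This completes the proof. □

Let $G_\nu$ be the set of $\theta\in\mathbb R^p$ for which $h_v$ is nonconstant, at least $\nu$ neurons are effective, and $f_\theta(x)\in Z_x$ for all $x\in\Omega$.

**Proposition 1.** *The set $G_\nu$ is $(p-\nu-1)$-rectifiable. For every $y$,*
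$$
\dim(G_\nu\cap M)\le p-\nu-1-(k-1)(\rho+1)
$$
*whenever this intersection is nonempty.*

**Proof.** Let $\theta\in G_\nu$. Choose $J\ni0$ indexing a basis of $\operatorname{span}\{\varphi_0,\dots,\varphi_N\}$ on $\Omega$, and put $R=|J|$. Let $K$ be the set of effective neurons outside $J$. Then $|K|\ge\nu-(R-1)$.

The vectors $\Phi(x)=(\varphi_l(x))_{l\in J}$ span $\mathbb R^R$ as $x$ ranges over any dense subset of $\Omega$. Among the rational points and the training inputs, choose $z_1,\dots,z_R$ with $\Phi(z_1),\dots,\Phi(z_R)$ independent.

We now change the description of $\theta$ in two ways.

- For $j\in K$, replace $(w_j,b_j)\in\mathbb R^{d+1}$ by the vector $\eta_j\in\mathbb R^d$ of Lemma 3.
- Replace $(a_l)_{l\in J}\in\mathbb R^{kR}$ by $(f_\theta(z_i))_{i\le R}$, which lies in the $(k-1)R$-rectifiable set $Z_{z_1}\times\dots\times Z_{z_R}$.

The parameter is a locally Lipschitz function of the new data. Indeed, $\xi$ is unchanged, so each $(w_j,b_j)=\Gamma_j(\xi,\eta_j)$ is recovered first. Then $(a_l)_{l\in J}$ is recovered from an invertible linear system.

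The new data range over a rectifiable set of index $p-|K|-R\le p-\nu-1$. There are countably many choices of $J$, $K$, the points $z_i$ and the maps $\Gamma_j$. This proves the first assertion.

Suppose also that $\theta\in M$. The vector $(1,f_\theta(x))$ is a linear image of $\Phi(x)$. So $\rho+1$ training inputs with affinely independent labels have independent vectors $\Phi(x_i)$, and we may include them among the $z_i$. The outputs at these points are fixed, which lowers the index by a further $(k-1)(\rho+1)$. □

### 4.2. Measure Zero of the Satisfying Parameters

We first show that $M$ is large and has no *perfect component*, that is, no connected component contained in $M_{\rm good}$. Assumption 2 is not needed for this.

**Lemma 4.** *Let $N\ge m$, and let $y$ be arbitrary.*

*(i) $\mathcal H^D(M)=\infty$. If the labels are distinct or the network is shallow, every component of $M$ has infinite measure.*

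*(ii) $M$ has no perfect component.*

**Proof.** Suppose that $j\ge1$ and $\varphi_j=\sum_{l\ne j}\lambda_l\varphi_l$ on the training inputs. The path $a_j\mapsto(1-\tau)a_j$, $a_l\mapsto a_l+\tau\lambda_la_j$, for $0\le\tau\le1$, stays in $M$. At its end $a_j=0$, so $(w_j,b_j)$ can be moved anywhere without leaving $M$. Call this an *exchange*.

(i) The first assertion follows from (2). In the two special cases, $h_v$ separates the inputs at every point of $M$. The $N+1$ feature vectors in $\mathbb R^m$ are always dependent. By Theorem 2, exchanges raise their rank until the hidden parameters are full. The connected graph (2) then lies in the component where we started.

(ii) Let $\theta\in M$. If $h_v$ is constant, all labels are equal. In that case, move $(a_0,\dots,a_N)$ linearly to $(y_1,0,\dots,0)$, and then move $v$ until $h_v$ is nonconstant. Both paths stay in $M$.

While $\varphi_0,\dots,\varphi_N$ are dependent on $\Omega$, an exchange increases the dimension of their span, by Theorem 2. So we may assume that they are independent. Since $N+1>m$, some combination $\sum_l\lambda_l\varphi_l$ vanishes at all training inputs and is nonzero at a point $x_0$. The shifts $a_l\mapsto a_l+\lambda_lz$, for $z\in\mathbb R^k$, stay in $M$ and give $f_\theta(x_0)$ every value in $\mathbb R^k$. Some of these values lie outside $Z_{x_0}$. □

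**Theorem 3** (Main Theorem). *Let Assumption 2 hold and let $N\ge m$. Then $\mathcal H^D(M)=\infty$, and $M$ has no perfect component. Moreover, $\mathcal H^D(M_{\rm good})=0$ in each of the following cases.*

*(a) For almost every $y$ with $\rho\ge1$. More precisely, for almost every such $y$,*
$$
\dim M_{\rm good}\le D-(N+1-m). \tag{4}
$$

*(b) For every $y$ with $\rho\ge1$ and $N\ge m+(k-1)(m-1-\rho)$.*

*(c) For every $y$, if the network is feedforward and all hidden widths exceed $k(m-1)$. For scalar outputs, this means that all hidden widths are at least $m$.*

*(d) For every regular value $y$ of $F$, if $\sigma$ and $h$ are analytic and each $Z_x$ is the zero set of a nonzero analytic function $g_x$ on $\mathbb R^k$.*

**Proof.** The first two assertions are Lemma 4. If $\rho\ge1$, then $h_v$ is nonconstant at every point of $M$, so $M_{\rm good}=G_N\cap M$.

(a) By Proposition 1, $\mathcal H^{p-N-1+\varepsilon}(G_N)=0$ for all $\varepsilon>0$. The set $G_N$ does not depend on $y$. Apply Theorem 1 with $t=m(k-1)\le p-N-1$, along a sequence $\varepsilon\to0$. For almost every $y$,
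$$
\dim(G_N\cap M)\le p-N-1-m(k-1)=D-(N+1-m)<D.
$$

(b) Proposition 1 gives
$$
\dim (G_N\cap M)\le D-(N+1-m)+(k-1)(m-1-\rho)\le D-1 .
$$

(c) Since $N\ge k(m-1)+1=m+(k-1)(m-1)$, the last display holds for every $\rho\ge0$. It remains to bound the set of $\theta\in M$ for which $h_v$ is constant. This set is empty for a shallow network, so we may assume that $\sigma$ is nowhere polynomial.

Consider the first layer whose output is constant, and let $\tilde h$ be its input, which is nonconstant. Since $\sigma$ is constant on no interval, all preactivations of this layer are constant. Choose rational $x,x'\in\Omega$ with $\tilde h(x)\ne\tilde h(x')$. Each weight vector of the layer is orthogonal to $\tilde h(x)-\tilde h(x')$. So one of its coordinates is a locally Lipschitz function of its other coordinates and of the earlier layers. In addition, the equation $f_\theta(x_1)=y_1$ determines $a_0$. The set therefore has dimension at most $p-(k(m-1)+1)-k=D-1$.

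(d) Here $M$ is an analytic $D$-manifold with countably many components. By Lemma 4(ii), each component admits a point $x_0\in\Omega$ for which $\theta\mapsto g_{x_0}(f_\theta(x_0))$ is not identically zero on it. As in [1], the identity theorem shows that the zero set of this function is null in the component. □

We turn to sharpness. In the examples from here on, $k\ge2$ and every $Z_x$ is the hyperplane $H=\{z:\ell\cdot z=\beta\}$. Normalization is one such constraint. The function $\ell\cdot f_\theta-\beta$ lies in the span of the features, and for $\theta\in M$ it vanishes at the training inputs. This gives the sum rule of [11] in the following form:

$$
\text{if $\theta\in M$, $(v,w,b)$ is full, and }\dim\operatorname{span}\{\varphi_0,\dots,\varphi_N\}\le m,\text{ then }\theta\in M_{\rm good}. \tag{5}
$$

Indeed, evaluation at the inputs maps the span onto $\mathbb R^m$, so it is injective.

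**Proposition 2** (Sharpness).

*(a) If $N\ge m-1$, then $\mathcal H^{D-(N+1-m)}(M_{\rm good})>0$ for every $y\in H^m$. Thus (4) is attained, and $\mathcal H^D(M_{\rm good})>0$ when $N=m-1$.*

*(b) If $N<m-1$ and the network is smooth, then for almost every $y\in H^m$, either $M=\varnothing$ or $\dim M_{\rm good}\ge D+(m-1-N)$.*

*(c) If $N=m-1$ and the labels are affinely independent, which is possible when $k\ge m$, then $M_{\rm good}=M\ne\varnothing$. If the network is smooth, $y$ is a regular value.*

*(d) If the network is shallow, $n=1$, all labels are equal and $N\le k(m-1)$, then $\mathcal H^D(M_{\rm good})>0$.*

**Proof.** (a) In (2), restrict each of the $N+1-m$ free outgoing weights to $\ell^\perp$. Then $\ell\cdot f_\theta-\beta$ is a combination of the $m$ basis features that vanishes at the inputs, so it is zero. We obtain a graph in $M_{\rm good}$ over an open subset of $\mathbb R^{D-(N+1-m)}$.

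(b) Let $A$ be the affine subspace on which $\ell\cdot a_0=\beta$ and $\ell\cdot a_j=0$ for $j\ge1$. It has dimension $p-N-1$, and all its points satisfy the constraint. If $M\neq\varnothing$, projecting the outputs onto $H$ gives a point of $M\cap A$. By Sard's theorem for $F:A\to H^m$, for almost every $y$ the set $M\cap A$ is empty or a manifold of dimension $p-N-1-m(k-1)$.

(c) The set $M$ is nonempty by (2). At any of its points, the independent vectors $(1,y_i)$ are images of the vectors $(\varphi_j(x_i))_{j=0}^{m-1}$ under one linear map. So the square feature matrix is invertible. Hence (5) applies, and the derivative of $F$ in $a$ is onto.

(d) Set all $w_j=0$ and solve $f_\theta\equiv y_1$ for $a_0$. This gives a graph in $M_{\rm good}$ over $\mathbb R^{p-N-k}$, and $p-N-k\ge D$. □

### 4.3. Attraction Basin and Constraint Unlearnability

In this subsection $D>0$, and $F$ is $C^1$ with locally Lipschitz derivative. Put $r=F(\theta)-y$ and $L=\frac12|r|^2$. The gradient flow $\dot\theta=-DF(\theta)^\top r$ exists for all $t\ge0$, because $|\theta_t-\theta_0|^2\le tL(\theta_0)$.

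Call a trajectory *fast* if $I(\theta_0):=\int_0^\infty|r_t|\,dt<\infty$. Near a point of $M$ where $DF$ is onto, we have $\dot L\le-cL$. So every trajectory that converges to such a point is fast.

**Lemma 5.** *A fast trajectory converges to a point $\pi(\theta_0)\in M$, and*
$$
\int_0^\infty|\theta_t-\pi(\theta_0)|^2\,dt\le4I(\theta_0)^2 .
$$

**Proof.** Since $|r_t|$ is nonincreasing, $t|r_t|\le I$. Using $\dot L=-|\dot\theta|^2$ and integrating by parts,
$$
\int_0^\infty t^2|\dot\theta_t|^2\,dt\le\int_0^\infty t|r_t|^2\,dt\le I^2 .
$$
By the Cauchy–Schwarz inequality, the trajectory has finite length. Its limit has zero residual. Now apply Hardy's inequality $\int_0^\infty(\int_t^\infty g)^2dt\le4\int_0^\infty t^2g^2dt$ to $g=|\dot\theta|$. □

**Theorem 4** (Attraction Basin). *Let $S\subseteq M$. The set of initial points of fast trajectories with limit in $S$ is covered by countably many Lipschitz images of subsets of $S\times\mathbb R^{mk}$. Hence it has dimension at most $\dim S+mk$, and it is Lebesgue null if $\mathcal H^D(S)=0$.*

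**Proof.** *Localization.* Fix a closed ball $B$ about the origin with integer radius. Let $K\ge1$ be a Lipschitz constant for $DF$ on $B$, and put $\delta=1/(16K)$. Fix $V$ in a countable dense family of $D$-dimensional subspaces of $\mathbb R^p$. Let $E$ be the set of $\theta_0$ such that:

- the trajectory stays in $B$, $I(\theta_0)\le\delta$, and $\pi(\theta_0)\in S$;
- the orthogonal projection $P$ onto $\ker DF(\pi(\theta_0))$ satisfies $|Pz-z|\le|z|/4$ for all $z\in V$.

The kernel always has dimension at least $D$. So every fast trajectory with limit in $S$ lies, at some integer time, in one of these countably many sets $E$. Each time-$T$ map of the flow has a locally Lipschitz inverse. It is therefore enough to treat $E$.

*Comparison of two trajectories.* For $\theta_0,\tilde\theta_0\in E$, put $z=\theta-\tilde\theta$ and $e=r-\tilde r$. By Taylor's theorem, $DF(\theta)z$ and $DF(\tilde\theta)z$ are both within $K|z|^2/2$ of $e$. Hence
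$$
\frac{d}{dt}|z|^2=-2\langle DF(\theta)z,r\rangle+2\langle DF(\tilde\theta)z,\tilde r\rangle\le-2|e|^2+K(|r|+|\tilde r|)|z|^2 .
$$
Grönwall's inequality gives
$$
|z_t|^2+2\int_0^t|e|^2\le\exp(2K\delta)\,|z_0|^2\le2|z_0|^2. \tag{6}
$$

*Recovery of the initial point.* Let $\pi=\pi(\theta_0)$, and let $P$ be the corresponding projection. Since $P\,DF(\pi)^\top=0$,
$$
P\dot z=-P\big(DF(\theta)-DF(\pi)\big)^\top e-P\big(DF(\theta)-DF(\tilde\theta)\big)^\top\tilde r .
$$
By Lemma 5, (6) and the Cauchy–Schwarz inequality, the norm of each term has integral at most $2K\delta|z_0|$. Thus $|P(z_\infty-z_0)|\le|z_0|/4$.

Let $\Pi$ be the orthogonal projection onto $V^\perp$. Then
$$
|z_0|\le|Pz_0|+|z_0-Pz_0|\le\Big(|z_\infty|+\tfrac14|z_0|\Big)+\Big(\tfrac14|z_0|+|\Pi z_0|\Big).
$$
So $|z_0|\le2|z_\infty|+2|\Pi z_0|$. On $E$, the point $\theta_0$ is therefore a Lipschitz function of $(\pi(\theta_0),\Pi\theta_0)\in S\times V^\perp$, and $V^\perp$ has dimension $mk$.

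Finally, the product of a set of diameter at most $\varepsilon\le1$ with a unit cube in $\mathbb R^{mk}$ is covered by $O(\varepsilon^{-mk})$ sets of diameter $O(\varepsilon)$. So $\mathcal H^s(S)=0$ implies $\mathcal H^{s+mk}(S\times\mathbb R^{mk})=0$, and the remaining assertions follow. □

**Corollary 1** (Constraint Unlearnability). *In any case of Theorem 3, let $\theta_0$ have an absolutely continuous distribution. Almost surely, either $\int_0^\infty\sqrt{L(\theta_t)}\,dt=\infty$, or the flow converges to an interpolating network that violates the constraint. In case (a), the fast trajectories that end in $M_{\rm good}$ start in a set of dimension at most $p-(N+1-m)$.*

**Proof.** Apply Lemma 5 and Theorem 4 with $S=M_{\rm good}$. □

Every trajectory with $L=O(t^{-2-\varepsilon})$ is fast. The next result shows that the exponent $2$ cannot be included.

**Proposition 3** (Slow Learning at Every Width). *Consider shallow $\tanh$ networks $\mathbb R\to\mathbb R^2$ with the constraint $H=\{z_1+z_2=1\}$. There are four inputs and a nonempty open set of labels in $H^4$ with the following property. For every $N\ge4$, a nonempty open set of initial points converges to $M_{\rm good}$, with $L(\theta_t)=O(t^{-2})$.*

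**Proof.** A rigid motion of the outputs and labels induces an isometry of parameter space that preserves $L$. So we may take $H=\{z_2=0\}$. Write $\sigma=\tanh$ and $a_j=(c_j,e_j)$.

Each of the families $(1,\sigma,\sigma',x\sigma')$ and $(1,\sigma,x,x^2)$ is linearly independent. By analyticity, there are four inputs at which both give bases of $\mathbb R^4$.

Fix $b^*<0$, so that $\sigma'(b^*)>0$ and $\sigma''(b^*)>0$. Define $\theta^*$ by taking $(c_0,c_1,w_1,b_1)$ close to $(0,1,1,0)$ and
$$
e_0=-(N-1)\sigma(b^*),\qquad e_1=0,\qquad (c_j,e_j,w_j,b_j)=(0,1,0,b^*)\quad(j\ge2).
$$
The second output vanishes identically. By the first basis and the inverse function theorem, the labels $y=F(\theta^*)$ fill an open subset of $H^4$ that does not depend on $N$. Fix one such $\theta^*$.

Put $\bar w=(w_2,\dots,w_N)$ and $w'=(w_3,\dots,w_N)$. Let $\alpha_1,\dots,\alpha_4$ be the residuals of the first output. Near $\theta^*$, the second output at the inputs is
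$$
\alpha_5+\alpha_6\varphi_1(x)+\alpha_7x+\tfrac12\Big(\sum_{j\ge2}e_j\sigma''(b_j)w_j^2\Big)x^2+O(|\bar w|^3),
$$
where
$$
\alpha_5=e_0+\sum_{j\ge2}e_j\sigma(b_j),\qquad \alpha_6=e_1,\qquad \alpha_7=\sum_{j\ge2}e_j\sigma'(b_j)w_j .
$$

At $\theta^*$, the Jacobian of $\alpha$ in $(c_0,c_1,w_1,b_1,e_0,e_1,w_2)$ is block diagonal and invertible. So $(\alpha,w',\zeta)$ are local coordinates, where $\zeta$ collects the remaining parameters. The second basis, the positivity of $e_j\sigma''(b_j)$, and the bound $|w_2|\le C(|\alpha_7|+|w'|)$ give
$$
|r|\asymp|\alpha|+|\bar w|^2\asymp|\alpha|+|w'|^2=:\delta^2 \tag{7}
$$
near $\theta^*$. In particular, $r=0$ forces $\alpha=0$ and $\bar w=0$. So every point of $M$ near $\theta^*$ lies in $M_{\rm good}$.

By (7) and Taylor's theorem, $r$ equals $A(\zeta)\alpha+B(\zeta)(w',w')$ plus smooth multiples of monomials of the types $\alpha\alpha$, $\alpha w'$ and $w'w'w'$. The vector field $X=2\alpha\cdot\partial_\alpha+w'\cdot\partial_{w'}$ therefore satisfies $Xr=2r+O(\delta^3)$ and $|X|=O(\delta)$. Thus $XL=2|r|^2+O(\delta^5)\ge c\delta^4$. On a neighborhood of $\theta^*$ we obtain
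$$
|\nabla L|\ge c'L^{3/4}.
$$

We finish with Łojasiewicz's length argument. Inside this neighborhood, $-\frac d{dt}L^{1/4}\ge\frac{c'}4|\dot\theta|$. A trajectory that starts close enough to $\theta^*$ is therefore too short to leave, and it converges. Also $\dot L\le-c'^2L^{3/2}$, so $L=O(t^{-2})$. The limit lies in $M$, hence in $M_{\rm good}$. □

### 4.4. Extension to ReLU and Other Activations with Polynomial Pieces

We now drop Assumption 2. Idle neurons turn out to be the only obstruction.

**Theorem 5.** *Let $N\ge m$.*

*(a) For any constraint and almost every $y$ with $\rho\ge1$, $\mathcal H^D$-almost every $\theta\in M_{\rm good}$ has at most $m-1$ neurons that are not idle. For ReLU, at most $m-1$ of the functions $u_j$ then change sign on $\Omega$.*

*(b) Consider a feedforward ReLU network with the constraint $H$. If it is shallow and $\operatorname{conv}\Omega$ contains a line, then $\mathcal H^D(M_{\rm good})=0$ for almost every $y\in H^m$. In every other case, $\mathcal H^D(M_{\rm good})=\infty$ for every $y\in H^m$.*

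*(c) Consider shallow networks on a bounded domain with the constraint $H$. If $\sigma$ is a polynomial on some nondegenerate interval, there are $m$ and inputs such that $\mathcal H^D(M_{\rm good})=\infty$ for all $N\ge m$ and all $y\in H^m$.*

By (c) and Theorem 3, the nowhere polynomial activations are exactly those for which shallow networks on a bounded domain exhibit unlearnability for all inputs.

**Proof.** (a) A satisfying parameter with at least $m$ neurons that are not idle lies in $G_m$. Proposition 1 and Theorem 1 give $\dim(G_m\cap M)\le D-1$ for almost every $y$.

(b) Since $k,m\ge2$, almost every $y\in H^m$ has $\rho\ge1$. The first assertion thus follows from Theorem 3(a).

In the other cases, we find a nonempty open set $W$ of pairs $(w,b)$ whose neuron vanishes on $\Omega$ for every $v$. If the network is not shallow, then $h_v\ge0$ coordinatewise, and we take all entries of $(w,b)$ negative.

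If it is shallow, let $C$ be the closed convex cone generated by $\Omega\times\{1\}$. A line through the origin in $C$ would have direction $(e,0)$, with $\pm e$ recession directions of the open convex set $\operatorname{conv}\Omega$. This set contains no line, so $C$ contains none. The polar cone of $C$ therefore has nonempty interior [15, §§8, 14], and we take that interior as $W$.

Choose $v$ and $m-1$ neurons so that the hidden parameters are full, and put the other neurons in $W$. These conditions persist on a ball $O$, and there the features span a space of dimension at most $m$. By (5), the whole graph (2) lies in $M_{\rm good}$.

(c) Suppose that $\sigma$ equals a polynomial $Q$ of degree $s$ on an open interval $I$, with $s=0$ if $Q$ is constant. Let $\mathcal P$ be the space of polynomials of degree at most $s$ on $\mathbb R^n$, and let $m_0=\dim\mathcal P$. The set $W$ of $(w,b)$ with $w\cdot x+b\in I$ for all $x\in\overline\Omega$ is open and nonempty.

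The neurons from $W$ lie in $\mathcal P$, and together with $1$ they span it. This is clear if $s=0$. Otherwise, a functional on $\mathcal P$ that annihilates $Q(w\cdot x+b)$ for $(w,b)\in W$ does so for all $(w,b)$. Differentiation in $w$ at $0$ shows that it annihilates every monomial of degree at most $s$.

Choose $m\ge\max(2,m_0)$ inputs on which evaluation of $\mathcal P$ is injective. Take $m_0-1$ neurons in $W$ that span $\mathcal P$ together with $1$. By Theorem 2, some $m-m_0$ further neurons make the hidden parameters full. Put all remaining neurons in $W$. On a ball around these hidden parameters, the features span a space of dimension at most $m_0+(m-m_0)=m$. Now apply (5) and (2). □

## 5. Discussion

### 5.1. Inductive Bias in Practice

The parameter count does not decide whether a linear constraint must be built in. For smooth networks with $N<m-1$ and generic attainable labels, the satisfying interpolators have dimension larger than $D$, however large the earlier layers are. Under Assumption 2, they become null at $N=m$, and their codimension grows by one with each further neuron. Deep ReLU networks avoid this conclusion only by leaving all but $m-1$ neurons of the last layer idle.

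### 5.2. Implicit Regularization and Constraints

For almost every label vector in Proposition 3, the set $M_{\rm good}$ is null and yet attracts an open set of initial points. So when $M$ is singular, gradient flow can enforce a constraint exactly, even though the static theorem holds. Corollary 1 shows the cost: almost every trajectory that does so has a nonintegrable residual.

### 5.3. Limitations

Our sharpness results concern linear constraints. A particular nonlinear constraint may be unlearnable when $N<m$, and the theorem of [1] can still apply there. The perfect components in Proposition 2(c) occur in networks that cannot interpolate $m+1$ arbitrary points. For $0<\rho<m-1$, we do not claim that the width in Theorem 3(b) is optimal.

We treat exact pointwise constraints and affine output layers. The dynamical results concern gradient flow with a locally Lipschitz Jacobian, so they cover neither ReLU nor discrete steps. We do not estimate the probability of slow learning.

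## 6. Conclusions

Constraint unlearnability needs neither analyticity nor a smooth, connected set of minima. It follows from a dimension count: the constraint costs one dimension for each effective neuron of the last hidden layer and one for the output bias, while the labels account for only $m$. This gives the threshold $N=m$, the codimension $N+1-m$, and the classification for ReLU networks. Gradient flow respects the count whenever its residual is integrable. Quantitative versions, for approximate constraints and for the probability of slow learning, remain open.
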